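# Multi-Task Learning with User Preferences: Exact Pareto Optima of Pseudoconvex Losses with One Gradient per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-guided Multi-Task Learning (MTL) seeks a Pareto optimal model whose $m$ losses stand in prescribed ratios. The EPO Search method of Mahapatra and Rajan evaluates $m$ gradients per step. Its convergence theorem shows that a sequence of admissible sets is nested, but gives no rate. We give a method that keeps the nesting and uses only the gradient of the currently worst task.

For differentiable pseudoconvex losses, which may have concave Pareto fronts, the admissible sets shrink to the exact Pareto optimal value whenever one exists, and their level converges at rate $o(T^{-1/2})$. If the weighted losses are also $L$-smooth and a solution lies within distance $R$, accuracy $\epsilon$ takes $O(K)+\tilde O(m)$ gradients in any dimension, where $K=LR^2/\epsilon$. The earlier dimension-free bound grows as $\epsilon^{-2}$. For smooth convex losses we reduce the classical count $O(m\sqrt K)$ to $\tilde O(m+\sqrt{mK})$. Both counts are optimal up to logarithms among deterministic methods that obtain gradients one task at a time. For general smooth losses we obtain approximate critical points. All bounds count gradient evaluations, not arithmetic.

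## 1. Introduction

Multi-Task Learning trains one model on several tasks. When the tasks compete, a designer has to choose among many Pareto optimal models. Mahapatra & Rajan (2020) express this choice by a positive preference vector $r$. They ask for an *Exact Pareto Optimal* (EPO) solution, at which all weighted losses $r_jl_j$ are equal. The formulation is most useful on concave Pareto fronts, where weighted sums of the losses miss such points.

Their algorithm lets some losses rise while the largest weighted loss $\lambda^t$ is held down. The main result (their Theorem 2 and Corollary 1) is that the *admissible sets*, which consist of the loss vectors below level $\lambda^t$, are nested. Nesting alone identifies neither the limit nor the speed. Later rates concern stationary points or start on the Pareto front, and methods that form the whole Jacobian pay for $m$ backward passes in every step.

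The cheap alternative is to use only the gradient of the worst task. This makes the iterates zigzag across the preference ray, and its known dimension-free rate is $T^{-1/2}$. We show that the same information suffices for the rate of a single smooth task. The reason is that, around a solution, the set of good models is thin in at most $m$ directions and wide in all the others. A suitable cutting-plane rule pays for the thin directions only logarithmically.

Our contributions are:

- We develop **Central EPO Search**, which uses one gradient per step, has no step size, and produces nested admissible sets for arbitrary losses.
- For differentiable pseudoconvex losses we prove global convergence to the EPO value, if one exists, with an explicit dimension-free bound (Theorem 1).
- We accelerate the method for smooth convex losses and extend it to critical points of general smooth losses (Theorem 2).
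- We prove deterministic lower bounds that match the smooth pseudoconvex and convex counts up to logarithms (Theorem 3).

| $L$-smooth losses | Earlier count | This paper | Lower bound |
|---|---|---|---|
| pseudoconvex | $O(K+B^2R^2/\epsilon^2)$ | $O(K+m\log(2m+BR/\epsilon))$ | $\Omega(K+m)$ |
| convex | $O(m\sqrt K)$ | $\tilde O(m+\sqrt{mK})$ | $\Omega(m+\sqrt{mK})$ |

*Table 1.* Single-task gradients needed for $\lambda^t\le\min\lambda+\epsilon$. Here $K=LR^2/\epsilon\ge1$, and $B$ bounds the gradients at the solution. The earlier counts are those of Nesterov (1984; 2004).

The method evaluates trial points that need not be admissible, and its arithmetic overhead is large (Section 4.4).

## 2. Related Work

Mahapatra & Rajan (2021) extend EPO Search and obtain a linear rate, under regularity conditions, from an initialization on the Pareto front. FERERO (Chen et al., 2024) treats preferences as constraints and gives finite-time bounds on a KKT residual. Park et al. (2025) give a cheaper primal-dual iteration and analyze its fixed points. These works do not give a global rate to an EPO solution from an arbitrary initialization.

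For the losses we study, finding an EPO solution amounts to minimizing a maximum of $m$ functions. Normalized subgradient methods give the rate $T^{-1/2}$ for such a maximum (Nesterov, 1984; Kiwiel, 2001). They give $T^{-1}$ for a single smooth loss (Hazan et al., 2015), but conflicting tasks create a kink at the solution, so that analysis does not apply.

For smooth convex losses, Nesterov's minimax scheme uses $O(\sqrt K)$ full Jacobians (Nesterov, 2004, §2.3). Thekumparampil et al. (2019) use it inside a proximal method for nonconvex losses. Other methods reduce the dependence on $m$ at a polynomial cost in $BR/\epsilon$, under different cost models. Examples are Carmon et al. (2021) and, for linear losses, Karmarkar et al. (2026). Zhang & Sra (2025) obtain linear rates for convex piecewise smooth functions with quadratic growth, with the number of pieces as a multiplicative factor. To our knowledge, the upper bounds of this paper in Table 1 are new.

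Our method combines several known ideas:

- Cutting through a centroid is due to Levin (1965) and Newman (1965). Bertsimas & Vempala (2004) implement it by sampling.
- The Gaussian centroid of a cone corresponds to the Bayes point of linear classification (Herbrich et al., 2001).
- Bounding Gaussian mass by Šidák's inequality is familiar from discrepancy theory (Giannopoulos, 1997).
- Separating sharp from smooth directions is the $\mathcal{UV}$-decomposition of Lemaréchal et al. (2000).
- Our acceleration is that of Güler (1992), tuned as in Catalyst (Lin et al., 2015).
- The lower bounds use resisting oracles (Nemirovski & Yudin, 1983), with one chain per task as in Woodworth & Srebro (2016).

## 3. Preliminaries

Let $l_1,\dots,l_m:\mathbb R^n\to\mathbb R_+$ be Fréchet differentiable, let $\mathcal O=l(\mathbb R^n)$, and fix preferences $r_j>0$. Write
$$f_j=r_jl_j,\qquad g_j=\nabla f_j,\qquad \lambda(\theta)=\max_jf_j(\theta),\qquad \lambda^*=\inf\lambda .$$
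A task that attains the maximum is a *worst task*. The set $\mathcal P_r$ of EPO solutions consists of the locally Pareto optimal points with $f_1=\dots=f_m$. An iterate $\theta^t$ has level $\lambda^t=\lambda(\theta^t)$ and admissible set
$$\mathcal A^t=\{l\in\mathcal O:\ r_jl_j\le\lambda^t\text{ for all }j\}.$$

### 3.1. Gradient-based Access to the Losses

A **pass** at a point returns all $m$ loss values, followed by the gradient of one task chosen by the algorithm. An iteration of EPO Search costs $m$ passes.

The losses are **$L$-smooth** if every $g_j$ is $L$-Lipschitz. They are **pseudoconvex** if, for all $j,x,y$,
$$f_j(y)<f_j(x)\quad\Longrightarrow\quad\langle g_j(x),y-x\rangle<0. \tag{1}$$
Pseudoconvex functions are quasiconvex, that is, their sublevel sets are convex (Mangasarian, 1965).

If $h$ is convex and differentiable and $\phi'>0$, then $\phi\circ h$ is pseudoconvex. This includes the benchmark $l_{1,2}(\theta)=1-\exp(-\|\theta\mp\mathbf 1/\sqrt n\|^2)$ used by Mahapatra & Rajan (2020) to illustrate concave fronts. Condition (1) allows gradients to be arbitrarily small far from a solution.

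### 3.2. Problem Statement

We want iterates with $\mathcal A^{t+1}\subseteq\mathcal A^t$ that reach $\lambda^t\le\lambda^*+\epsilon$ in few passes, independently of $n$. Corollary 1 relates this goal to $\mathcal P_r$.

**Limitations of any method.** Some structural assumption is needed, and quasiconvexity is not enough. Let every $f_j$ equal
$$\chi(\theta)=1-(1-\|\theta-\theta^*\|^2)_+^2,\qquad\|\theta^*\|=2. \tag{2}$$
This function is quasiconvex and $8$-smooth, and $\theta^*$ is the only global EPO solution. Answer the first $T$ passes of a deterministic algorithm with value $1$ and gradient $0$. If $n>T+1$, we can then choose $\theta^*$ orthogonal to all its queries and to its output. The answers are correct for this $\theta^*$, and the output has error $1$.

## 4. Central EPO Search

By (1), the gradient of a worst task at $x$ defines a half-space that contains every point better than $x$. We intersect these half-spaces and measure what remains with a fixed probability distribution. Complete proofs are in Appendix A.

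### 4.1. Achieving Progress

Fix a length scale $R_0>0$. Let $z=(z_0,\tilde z)$ be standard Gaussian in $\mathbb R\times\mathbb R^n$, and put
$$\Theta(z)=\theta^0+R_0\,\tilde z/z_0 .$$
Let $\pi$ be the law of $\Theta(z)$ given $z_0>0$. This Cauchy distribution mixes Gaussians of all widths, so one run serves all accuracies.

Call $x$ **central** for a polyhedron $Q$ if $\pi(Q\cap H)\ge\pi(Q)/4$ for every half-space $H$ whose boundary contains $x$.

**Lemma 1.** *If $\pi(Q)>0$, then the following point is central for $Q$:*
$$x(Q)=\Theta\big(\mathbb E[\,z\mid z_0>0,\ \Theta(z)\in Q\,]\big). \tag{3}$$

> **Algorithm 1** Central EPO Search
>
> **Input:** $\theta^0$, preference $r$, scale $R_0$. Set $Q^0=\mathbb R^n$.
>
> For $t=1,2,\dots$
> 1. **Trial point:** $x^t=x(Q^{t-1})$. In particular $x^1=\theta^0$.
> 2. **Gradient:** $a^t=g_j(x^t)$, where $j$ is a worst task at $x^t$.
> 3. **Update:** $\theta^t=x^t$ if $\lambda(x^t)<\lambda^{t-1}$, and $\theta^t=\theta^{t-1}$ otherwise.
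> 4. **Cut:** if $a^t=0$, stop and let all later iterates equal $\theta^t$. Otherwise set $Q^t=Q^{t-1}\cap\{\theta:\langle a^t,\theta-x^t\rangle\le0\}$.

Hyperplanes have $\pi$-measure zero. Lemma 1 therefore gives
$$0<\pi(Q^t)\le(3/4)^t \tag{4}$$
as long as the algorithm has not stopped.

### 4.2. Achieving Progress *and* Optimality

We now show that the mass in (4) cannot keep falling unless a good point has been found. Fix any reference point $\theta^*$. Put $B=\max_j\|g_j(\theta^*)\|$ and $D^2=R_0^2+\|\theta^*-\theta^0\|^2$, and define
$$\omega(s)=\max_j\ \max_{\|u\|\le s}\ \big[f_j(\theta^*+u)-f_j(\theta^*)-\langle g_j(\theta^*),u\rangle\big].$$
Differentiability at $\theta^*$ gives $0\le\omega(s)=o(s)$. For $L$-smooth losses, $\omega(s)\le Ls^2/2$.

For an orthogonal projector $P$ with complement $P^\perp$, define the cylinder
$$\mathcal E(\rho,\tau)=\{\theta^*+u:\ \|P^\perp u\|\le\rho,\ \|Pu\|\le\tau\}.$$

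**Lemma 2.** *If $P$ projects onto the span of the vectors $g_j(\theta^*)$, then every $y\in\mathcal E(\rho,\tau)$ satisfies*
$$\lambda(y)\le\lambda(\theta^*)+B\tau+\omega\big(\sqrt{\rho^2+\tau^2}\big).$$

In high dimension the cylinder itself has negligible mass. A polyhedron with few facets that contains it has much more.

**Lemma 3.** *Let $P$ have rank at most $k$, where $k\ge1$. Let $0<\rho\le R_0$ and $0<\zeta\le1/2$. If an intersection $Q$ of $T$ closed half-spaces contains $\mathcal E(\rho,\zeta\rho\sqrt k)$, then*
$$\pi(Q)\ \ge\ 0.95^{\,T}\,\zeta^{k}\,e^{-8D^2/\rho^2}.$$

### 4.3. Convergence

**Theorem 1.** *For arbitrary differentiable losses, Algorithm 1 satisfies $l(\theta^{t+1})\in\mathcal A^t$ and $\mathcal A^{t+1}\subseteq\mathcal A^t$.*

*If the losses are pseudoconvex, then $l$ maps the whole segment $[\theta^t,\theta^{t+1}]$ into $\mathcal A^t$. Moreover, let $\theta^*$ be any point, and let $k\ge1$ be an integer at least the rank of $[g_1(\theta^*),\dots,g_m(\theta^*)]$. For every $T\ge\max\{64D^2/R_0^2,\ 10k\ln(2k)\}$,*
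$$\boxed{\ \lambda^T\ \le\ \lambda(\theta^*)+\omega\!\left(\frac{9D}{\sqrt T}\right)+4BD\,e^{-T/(10k)}\ } \tag{5}$$

*Proof Sketch.* If (5) fails, then by Lemma 2 all $T$ cuts preserve a cylinder of width about $D/\sqrt T$ and exponentially small thickness. Lemma 3 then gives $Q^T$ more mass than (4) allows.

One may always take $k=m$. The algorithm knows none of $k$, $B$, $\omega$ and $T$. The corresponding bound for normalized subgradient descent has a term of order $BD/\sqrt T$ in place of the exponential term.

**Corollary 1.** *Let the losses be pseudoconvex and let $\theta^*\in\mathcal P_r$. Then $\mathcal P_r=\arg\min\lambda$,*
$$\lambda^T-\lambda^*=o(T^{-1/2}),\qquad\text{and}\qquad\bigcap_t\mathcal A^t=\{l(\theta^*)\}.$$
*If $\{\lambda\le\lambda^0\}$ is bounded, then also $\mathcal A^t\to\{l(\theta^*)\}$ in Hausdorff distance and $\operatorname{dist}(\theta^t,\mathcal P_r)\to0$.*

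From now on $R$ is a known upper bound on the distance from $\theta^0$ to a minimizer $\theta^*$ of $\lambda$, and $K=LR^2/\epsilon\ge1$. The upper bounds on $\lambda^t$ hold whether or not $\mathcal P_r$ is empty.

**Corollary 2.** *Let the losses be pseudoconvex and $L$-smooth.*

*(a) With $R_0=R$, Algorithm 1 reaches $\lambda^T\le\lambda^*+\epsilon$ in $O(K+m\log(2m+BR/\epsilon))$ passes.*

*(b) Suppose that $\lambda(\theta)-\lambda^*\ge\frac\gamma2\|\theta-\theta^*\|^2$ on $\{\lambda\le\lambda^0\}$, with known constants $0<\gamma\le L$. Restarting Algorithm 1 reaches the same accuracy in $\tilde O(m+L/\gamma)$ passes, where $\tilde O$ hides powers of $\log(2+m+L/\gamma+\lambda^0/\epsilon)$.*

When every task takes part in the conflict, the distance to the preference ray decays at the same rate as the level. Let $\mu_r(l)$ be the non-uniformity of Mahapatra & Rajan (2020), the KL divergence of the normalized vector $r\odot l$ from the uniform distribution.

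**Claim 1.** *Let the losses be pseudoconvex and $L$-smooth, with $\{\lambda\le\lambda^0\}$ bounded. Suppose that at some $\theta^*\in\mathcal P_r$ all $g_j(\theta^*)$ are nonzero and $\sum_j\beta_jg_j(\theta^*)=0$ with all $\beta_j>0$. Then $\|l(\theta^T)-l(\theta^*)\|=O(1/T)$ and $\mu_r(l(\theta^T))=O(1/T^2)$, with instance-dependent constants.*

Corollary 2(b) solves a proximal subproblem of condition number $m$ at the cost of $\tilde O(1)$ Jacobians. This leads to two further results.

**Theorem 2.** *Let the losses be $L$-smooth, with $L$ known. There are deterministic methods with nested admissible sets and the following guarantees.*

*(a) For convex losses, $\lambda^T\le\lambda^*+\epsilon$ after $\tilde O(m+\sqrt{mK})$ passes. Here $\tilde O$ hides powers of $\log(2+m+K+\lambda^0/\epsilon)$.*

*(b) Suppose each $f_j+\frac\nu2\|\cdot\|^2$ is convex for a known $\nu\in(0,L]$, as always holds with $\nu=L$. After*
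$$\tilde O\big((m+\sqrt{mL/\nu})\,(1+\nu\lambda^0/\epsilon^2)\big)$$
*passes, the output lies within $\epsilon/(2\nu)$ of a point at which some convex combination of the worst tasks' gradients has norm at most $\epsilon$. Here $\tilde O$ hides powers of $\log(2+m+L/\nu+\nu\lambda^0/\epsilon^2)$.*

In (b), proximal steps solved by Nesterov's scheme would have $m\sqrt{L/\nu}$ as the first factor. There is thus a gain when $\nu\ll L$, and none when $\nu=L$.

### 4.4. Time Complexity

The conditioning event in (3) for $Q^t$ depends only on $z_0$ and on the projection of $\tilde z$ onto the span of $a^1,\dots,a^t$. An iteration therefore needs $O(nt)$ memory, $O(nt)$ operations on vectors of length $n$, and one centroid in dimension at most $t+1$.

Exact centroids are expensive, but any central point gives the same bounds. The proof of Lemma 1 shows that an error of $1/9$ of a standard deviation in every direction is harmless. Sampling as in Bertsimas & Vempala (2004) is the natural way to achieve this. We do not analyze its running time, and we claim no wall-clock advantage over the linear program of EPO Search.

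## 5. Hard Instances

The counts above cannot be improved by more than logarithmic factors.

**Theorem 3.** *Let $K=LR^2/\epsilon\ge36$ and $n\ge2(m+K)$. Consider $L$-smooth losses that have an EPO solution within distance $R$ of $\theta^0$. A deterministic algorithm that always returns a point with $\lambda\le\lambda^*+\epsilon$ needs, in the worst case, at least*

*(a) $\max\{m,\ \sqrt{mK}/6\}$ passes for convex losses;*

*(b) $\max\{m,\ \lfloor K/36\rfloor\}$ passes for pseudoconvex losses.*

*The bound $\lfloor K/36\rfloor$ holds even if a pass returns all $m$ gradients. All the hard instances have $\lambda^0\le mK\epsilon$.*

In particular, the term $O(K)$ in Corollary 2(a) is optimal up to a constant. Deterministic acceleration is impossible for pseudoconvex losses.

## 6. Conclusion

For pseudoconvex losses, nested admissible sets can be driven to the exact Pareto optimal value using only the gradient of the worst task. With smooth losses, the number of tasks enters the gradient count additively, and the rate is that of a single task. It remains open whether a cheaper center attains the same counts, and whether Theorem 3 extends to randomized algorithms.

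## Appendix A. Proofs

We use two published facts.

- **(F1)** A real random variable $X$ with a log-concave density satisfies $\Pr(X\ge\mathbb EX)\ge1/e$. If its variance is $1$, its density is at most $1$ (Lovász & Vempala, 2007).
- **(F2)** Centered jointly Gaussian variables satisfy $\Pr(|X_i|\le c_i\ \forall i)\ge\prod_i\Pr(|X_i|\le c_i)$ (Šidák, 1967).

### A.1. Lemma 1

The set $\{z:z_0>0,\ \Theta(z)\in Q\}$ is a convex cone of positive measure. The Gaussian conditioned on it is therefore log-concave, and its mean $\bar z$ has $\bar z_0>0$.

Let $\hat z$ satisfy $\hat z_0>0$, and suppose every linear form differs at $\hat z$ from its conditional mean by at most $1/9$ of its conditional standard deviation. The choice $\hat z=\bar z$ qualifies. Put $x=\Theta(\hat z)$. For $a\ne0$, the expression
$$\Lambda(z)=\langle a,R_0\tilde z+z_0(\theta^0-x)\rangle=z_0\langle a,\Theta(z)-x\rangle$$
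is a nonzero linear form that vanishes at $\hat z$. Its conditional law is log-concave. By (F1), the conditional probability of $\Lambda\ge0$ is at least $1/e-1/9>1/4$. This event is exactly $\langle a,\Theta(z)-x\rangle\ge0$. ∎

### A.2. Lemma 2

Write $y=\theta^*+u$. Then $\langle g_j(\theta^*),u\rangle=\langle g_j(\theta^*),Pu\rangle\le B\tau$ and $\|u\|^2\le\rho^2+\tau^2$. The bound follows from the definition of $\omega$. ∎

### A.3. Lemma 3

Put $\tau=\zeta\rho\sqrt k$, and write $Q=\{\theta^*+u:\langle a_i,u\rangle\le b_i,\ i\le T\}$. Maximizing $\langle a_i,u\rangle$ over the cylinder gives
$$b_i\ge\rho\|P^\perp a_i\|+\tau\|Pa_i\|.$$
Hence $Q\supseteq\theta^*+A$, where $A$ is the symmetric set
$$A=\{u:\ \|Pu\|\le\tau,\ \ |\langle P^\perp a_i,u\rangle|\le\rho\|P^\perp a_i\|\text{ for all }i\}.$$
Let $\mathcal N_\sigma$ be the law $N(0,\sigma^2I)$, where $\sigma\in[\rho/4,\rho/2]$, and let $\xi\sim N(0,1)$. Under $\mathcal N_\sigma$, the vectors $Pu$ and $P^\perp u$ are independent.

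*Wide directions.* Each of the $T$ slab conditions has probability at least $\Pr(|\xi|\le2)>0.95$. By (F2), they hold together with probability at least $0.95^T$.

*Thin directions.* Take an orthonormal basis of the range of $P$. Each coordinate of $Pu$ has absolute value at most $\zeta\rho$ with probability at least $\Pr(|\xi|\le2\zeta)\ge\zeta$. The last inequality holds because $s\mapsto\Pr(|\xi|\le s)$ is concave and exceeds $1/2$ at $s=1$. So $\|Pu\|\le\tau$ has probability at least $\zeta^k$, and $\mathcal N_\sigma(A)\ge0.95^T\zeta^k$.

*Shift.* Let $w=\theta^*-\theta^0$. Since $A=-A$,
$$\mathcal N_\sigma(w+A)=e^{-\|w\|^2/(2\sigma^2)}\int_A\cosh\frac{\langle w,u\rangle}{\sigma^2}\,d\mathcal N_\sigma(u)\ \ge\ e^{-8\|w\|^2/\rho^2}\,\mathcal N_\sigma(A).$$

*Scale.* Given $z_0$, the vector $\Theta(z)-\theta^0$ has law $\mathcal N_\sigma$ with $\sigma=R_0/z_0$. Put $s=2R_0/\rho\ge2$. The condition $\sigma\in[\rho/4,\rho/2]$ means $z_0\in[s,2s]$. Given $z_0>0$, this has probability at least $0.79\,s\,e^{-2s^2}\ge e^{-8R_0^2/\rho^2}$.

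Multiplying these bounds proves the lemma. ∎

### A.4. Theorem 1

Step 3 gives $\lambda^{t+1}\le\lambda^t$, which is the nesting. For pseudoconvex losses the set $\{\lambda\le\lambda^t\}$ is convex, so it contains the segment $[\theta^t,\theta^{t+1}]$.

Suppose $a^t=0$ for some $t\le T$. By (1), $x^t$ minimizes the loss of its worst task, so it minimizes $\lambda$, and (5) holds. Otherwise put
$$\rho=8D/\sqrt T,\qquad\zeta=e^{-T/(10k)},\qquad\tau=\zeta\rho\sqrt k .$$
The conditions on $T$ give $\rho\le R_0$, $\zeta\le1/(2k)$ and $T\ge4k$. It follows that
$$\tau\le\rho/2,\qquad\sqrt{\rho^2+\tau^2}\le9D/\sqrt T,\qquad\tau\le4D\zeta .$$

Assume that (5) fails, and take $P$ as in Lemma 2. Then every $y\in\mathcal E(\rho,\tau)$ has $\lambda(y)<\lambda^T$. For $t\le T$ and the task $j$ used at $x^t$,
$$f_j(y)\le\lambda(y)<\lambda^T\le\lambda(x^t)=f_j(x^t).$$
By (1), $\langle a^t,y-x^t\rangle<0$. Thus $\mathcal E(\rho,\tau)\subseteq Q^T$, and Lemma 3 gives
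$$\pi(Q^T)\ge\big(0.95\,e^{-1/10-1/8}\big)^T>0.758^T.$$
This contradicts (4). ∎

### A.5. Corollary 1

Suppose some $y$ dominates $\theta^*$. By quasiconvexity, no loss on the segment $[\theta^*,y]$ exceeds its value at $\theta^*$. By (1), some loss is strictly smaller at points of the segment arbitrarily near $\theta^*$. This contradicts local Pareto optimality, so $\theta^*$ is globally Pareto optimal.

All $f_j(\theta^*)$ are equal. Hence $\lambda(\theta)\le\lambda(\theta^*)$ implies $l(\theta)\le l(\theta^*)$ coordinatewise, and therefore $l(\theta)=l(\theta^*)$. This applies to every point of $\mathcal P_r$, so $\mathcal P_r=\arg\min\lambda$.

The rate follows from (5) and $\omega(s)=o(s)$. Since $\lambda^t\downarrow\lambda^*$, the intersection of the sets $\mathcal A^t$ is $\{l(\theta^*)\}$. In the bounded case, the nested compact sets $\{\lambda\le\lambda^t\}$ converge in Hausdorff distance to their intersection $\mathcal P_r$. Their images under the continuous map $l$ are the sets $\mathcal A^t$. ∎

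### A.6. Corollary 2

(a) Use $k=m$ and $D^2\le2R^2$ in (5). For $T\ge\max\{128,10m\ln(2m)\}$,
$$\lambda^T-\lambda^*\le81LR^2/T+6BR\,e^{-T/(10m)} .$$
Both terms are at most $\epsilon/2$ after the stated number of passes.

(b) A nonnegative $L$-smooth function satisfies $\|g_j\|^2\le2Lf_j$, so $B\le\sqrt{2L\lambda^0}$. Suppose the current iterate has gap at most $\Gamma$. Initially $\Gamma=\lambda^0$ works. The iterate lies within $R=\sqrt{2\Gamma/\gamma}$ of $\theta^*$. Restarting there, part (a) reaches gap $\Gamma/2$ in
$$O\Big(L/\gamma+m\log\big(2m+\sqrt{L\lambda^0/(\gamma\Gamma)}\big)\Big)$$
passes. Repeat until $\Gamma\le\epsilon$. ∎

### A.7. Claim 1

Let $\lambda(\theta)=\lambda^*+e\le\lambda^0$ with $e>0$ small, and write $g_j^*=g_j(\theta^*)$. Constants below do not depend on $\theta$.

For each $i$, the point $y_i=\theta^*+2e\,g_i^*/\|g_i^*\|^2$ satisfies
$$f_i(y_i)=\lambda^*+2e+O(e^2)>f_i(\theta).$$
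So $\langle g_i(y_i),\theta-y_i\rangle<0$. Since $g_i(y_i)=g_i^*+O(e)$ and $\theta$ is bounded, we get $\langle g_i^*,\theta-\theta^*\rangle\le O(e)$ for every $i$. The relation $\sum_i\beta_ig_i^*=0$ then gives $\langle g_j^*,\theta-\theta^*\rangle\ge-Ce$ for every $j$ and some constant $C$.

The point $w=\theta+Ce\,g_j^*/\|g_j^*\|^2$ has $\langle g_j^*,w-\theta^*\rangle\ge0$. By (1), $f_j(w)\ge\lambda^*$. Since $f_j$ is Lipschitz on bounded sets,
$$\lambda^*-O(e)\le f_j(\theta)\le\lambda^*+e .$$
For $e=0$ the same holds by A.5.

By (5), $e=O(1/T)$ at $\theta^T$, which proves the first bound. Also $\lambda^*>0$, because $f_j\ge0$ and $g_j^*\ne0$. The normalized weighted losses are therefore $1/m+O(e)$. The KL divergence is at most the $\chi^2$ divergence, which is $O(e^2)$. ∎

### A.8. Theorem 2

(a) Put
$$\kappa=L/m,\qquad N=\big\lceil\sqrt{8\kappa R^2/\epsilon}\,\big\rceil,\qquad\eta=\frac{\kappa R^2}{2(N+2)^4},\qquad\alpha_t=\frac2{t+2}.$$
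Start from $x_0=v_0=\theta^0$. For $t=0,\dots,N-1$:

1. Set $y_t=(1-\alpha_t)x_t+\alpha_tv_t$.
2. Let $x_{t+1}$ minimize $F_t=\lambda+\frac\kappa2\|\cdot-y_t\|^2$ to within $\eta$.
3. Set $v_{t+1}=v_t+(x_{t+1}-y_t)/\alpha_t$.

The reported iterate is the best $x_t$ so far, so the admissible sets are nested.

*Accuracy.* Let $p$ minimize $F_t$, and put $\hat v=v_t+(p-y_t)/\alpha_t$. Strong convexity gives $\|x_{t+1}-p\|\le\sqrt{2\eta/\kappa}$. Hence
$$\|v_{t+1}-\hat v\|\le\delta_t:=\sqrt{2\eta/\kappa}\,/\alpha_t\le R/(2N).$$
Strong convexity also gives $\lambda(x_{t+1})\le F_t(u)-\frac\kappa2\|u-p\|^2+\eta$ for every $u$. Take $u=(1-\alpha_t)x_t+\alpha_t\theta^*$, and write $e_t=\lambda(x_t)-\lambda^*$. By convexity of $\lambda$,
$$e_{t+1}\le(1-\alpha_t)e_t+\frac{\kappa\alpha_t^2}2\big(\|\theta^*-v_t\|^2-\|\theta^*-\hat v\|^2\big)+\eta .$$

Define $\Phi_t^2=\frac{t(t+2)}{2\kappa}e_t+\|\theta^*-v_t\|^2$. Multiply the last inequality by $2/(\kappa\alpha_t^2)$ and use $(t+1)(t+3)\le(t+2)^2$. The triangle inequality then yields
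$$\Phi_{t+1}\le\sqrt{\Phi_t^2+\delta_t^2}+\delta_t\le\Phi_t+R/N .$$
Since $\Phi_0\le R$, we have $\Phi_t\le2R$ for $t\le N$. In particular $e_N\le8\kappa R^2/N^2\le\epsilon$.

*Cost.* We have $x_{t+1}=(1-\alpha_t)x_t+\alpha_tv_{t+1}$. So $y_t$ is a convex combination of $v_0,\dots,v_t$, and $\|y_t-\theta^0\|\le3R$.

The function $F_t$ is a maximum of $m$ nonnegative, $2L$-smooth, $\kappa$-strongly convex functions, and a pass for them costs one pass for the losses. Also $F_t(\theta^0)\le\lambda^0+\frac92\kappa R^2$. Corollary 2(b), started at $\theta^0$, therefore performs step 2 in $\tilde O(m+L/\kappa)=\tilde O(m)$ passes. The total is $\tilde O(mN)=\tilde O(m+\sqrt{mK})$.

(b) Put $\eta=\epsilon^2/(16\nu)$. At the iterate $\theta^t$, consider $F=\lambda+\nu\|\cdot-\theta^t\|^2$. Its pieces are nonnegative, $3L$-smooth and $\nu$-strongly convex. Let $p$ be its minimizer.

A point with gap at most $\Gamma$ lies within $\sqrt{2\Gamma/\nu}$ of $p$. Part (a), with $K=12L/\nu$, thus reaches gap $\Gamma/2$ in $\tilde O(m+\sqrt{mL/\nu})$ passes. Starting from $\theta^t$ with $\Gamma=\lambda^0$, logarithmically many repetitions give $x$ with $F(x)\le F(p)+\eta$.

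If $\lambda(x)\le\lambda^t-\eta$, set $\theta^{t+1}=x$. This happens at most $\lambda^0/\eta$ times. Otherwise return $\theta^t$. In that case
$$\tfrac\nu2\|\theta^t-p\|^2\le F(\theta^t)-F(p)\le\lambda^t-\lambda(x)+\eta<2\eta,$$
so $\|\theta^t-p\|\le\epsilon/(2\nu)$. By optimality of $p$, the vector $2\nu(\theta^t-p)$ is a convex combination of the worst tasks' gradients at $p$. Its norm is at most $\epsilon$. ∎

### A.9. Theorem 3

Take $\theta^0=0$. We specify the $f_j$ and set $l_j=f_j/r_j$.

**The adversary.** Each instance is built from $S\le m+K$ orthonormal vectors arranged in ordered chains, and has the following property. At a point orthogonal to all unrevealed vectors, the loss values involve only revealed vectors. A task's gradient involves in addition at most the next vector of one chain.

When a pass needs a new vector, we choose it orthogonal to the earlier vectors and to all query points so far, including the current one. After fewer than $S$ passes, we choose the remaining vectors orthogonal also to the output. This is possible because $n\ge2S$. All answers are correct for the resulting instance, and the output is orthogonal to the last vector of some chain. It therefore suffices to show that every such point has error greater than $\epsilon$.

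**Instance 1, with $S=m$.** Use $m$ chains of length one, and let
$$f_j(\theta)=\tfrac L2\|\theta-\sqrt m\,R\,v_j\|^2 .$$
The point $\theta^*=(R/\sqrt m)\sum_jv_j$ has norm $R$ and uniquely minimizes $\sum_jf_j$. All losses there equal $\frac L2(m-1)R^2$, so it is an EPO solution. If $\theta\perp v_j$, then $f_j(\theta)\ge\frac L2mR^2$. The error is at least $LR^2/2>\epsilon$.

**Instance 2, with $S\ge\sqrt{mK}/6$.** If $K<9m$, Instance 1 already gives this bound. Otherwise let $N=\lfloor\sqrt{K/(9m)}\rfloor$ and $c=R/\sqrt{mN}$, so that $S=mN\ge\sqrt{mK}/6$. Give task $j$ the chain $v_{j,1},\dots,v_{j,N}$. With $x_{j,0}=c$ and $x_{j,i}=\langle v_{j,i},\theta\rangle$, put
$$f_j(\theta)=\frac L8\sum_{i=1}^N(x_{j,i}-x_{j,i-1})^2 .$$
These losses are convex and $L$-smooth, and they have the chain property. They all vanish at $c\sum_{j,i}v_{j,i}$, which is an EPO solution of norm $R$. If $x_{j,N}=0$, Cauchy–Schwarz gives
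$$f_j\ge\frac{Lc^2}{8N}=\frac{LR^2}{8mN^2}>\epsilon .$$

**Instance 3, with $S=N=\lfloor K/36\rfloor$.** All tasks share one loss and one chain. Put
$$x_0=1,\quad x_i=\langle v_i,\theta\rangle,\quad\theta^*=2\textstyle\sum_iv_i,\quad M=2\sqrt N+1,\quad\delta=\tfrac12 64^{-N},\quad c=\delta/(8M^2).$$
Define the convex functions
$$h_1=\sum_{i=1}^N\big(x_{i-1}/4-x_i\big)_+^2+(\|\theta\|-M)_+^2,\qquad h_2=c\,\|\theta-\theta^*\|^2,$$
$$h=\max_{0\le p\le1}\big[p\,h_1+(1-p)h_2-\delta p^2/2\big].$$
The maximizing $p$ is $(h_1-h_2)/\delta$ clipped to $[0,1]$, and $\nabla h=p\nabla h_1+(1-p)\nabla h_2$ is locally Lipschitz. Since $\|\theta-\theta^*\|\le(\|\theta\|-M)_++2M$,
$$h_2\le\tfrac12(\|\theta\|-M)_+^2+\delta. \tag{6}$$
We need three properties of $h$.

1. By (6), $h_1\ge h_2+\delta$ outside a bounded set. There $\nabla h=\nabla h_1$, so $\nabla h$ is globally Lipschitz.
2. On the unit ball around $\theta^*$, all $x_i$ lie in $[1,3]$ and $\|\theta\|\le M$. So $h_1=0$ and $h=h_2\le c$ there. Outside this ball, $h\ge h_2>c$.
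3. Suppose $x_N=0$. Some $i$ has $x_{i-1}\ge8^{-(i-1)}$ and $x_i<8^{-i}$, so the sum in $h_1$ is at least $64^{-N}=2\delta$. By (6), $h_1\ge h_2+\delta$. Hence $h=h_1-\delta/2$ and $\nabla h=\nabla h_1$ at such points.

Choose $b>0$ so small that $bh$ is $1$-smooth and $bh(0)\le1$. By rotation invariance, $b$ can be chosen independently of the $v_i$. Let
$$f=1-(1-h/c)_+^2+bh .$$
This is a function of $h$ with positive derivative, so $f$ is pseudoconvex. By property 2, $f=\chi+bh$, where $\chi$ is the function in (2) centered at the present $\theta^*$. So $f$ is $9$-smooth and nonnegative, and it vanishes only at $\theta^*$.

At points with $x_N=0$ we have $\|\theta-\theta^*\|\ge2$. By property 3, $f=1+b(h_1-\delta/2)>1$ and $\nabla f=b\nabla h_1$ there. The function $h_1$ has the chain property, so $f$ has it too.

Finally let every task have the weighted loss $\epsilon f(\theta/s)$, where $s=3\sqrt{\epsilon/L}$. This loss is $L$-smooth. Its minimizer is an EPO solution of norm $2s\sqrt N\le R$, and every point orthogonal to $v_N$ has error greater than $\epsilon$. The tasks are identical, so returning all their gradients reveals nothing more.

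Instances 1 and 2 prove (a), and Instances 1 and 3 prove (b). Their initial levels are at most $mK\epsilon/2$, $K\epsilon$ and $2\epsilon$, respectively. ∎
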